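# A Short Proof for Strategyproof Scheduling with Parsimonious Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan minimization for $m$ jobs on $n$ unrelated machines whose processing times are private. Cole, Gupta and Jangir showed that $O(m+n)$ predicted values suffice for a deterministic strategyproof mechanism that is $(1+c)n$-robust and $(2+\frac1{c-1})$-consistent, for every $c>1$. Their proof designs a linear program, takes machine biases from its dual, and applies a rounding theorem. We give an elementary proof that uses none of these tools. The biases come from a local search with a single rule, and two inequalities bound their sum. The same argument improves the consistency to $1+\frac1c$, works for every $c>0$, and makes the prediction of the optimal makespan unnecessary.

## 1 Introduction

In the scheduling problem of Nisan and Ronen (2001), jobs must be divided among unrelated machines so that the largest load, called the makespan, is small. Each machine is an agent that alone knows its processing times, and it will lie about them if lying pays. A mechanism collects reports and then chooses an assignment and payments. It is *strategyproof* if an honest report is always a best one.

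Incentives are expensive in this problem. With public processing times, a 2-approximation can be found in polynomial time (Lenstra et al., 1990). With private ones, the best ratio of a deterministic strategyproof mechanism is exactly $n$ (Nisan and Ronen, 2001; Christodoulou et al., 2023).

One response is to give the mechanism untrusted predictions about the instance. Following Lykouris and Vassilvitskii (2021), it is then judged by two numbers:

1. *Robustness:* its approximation ratio under arbitrary predictions.
2. *Consistency:* its approximation ratio under correct predictions.

Xu and Lu (2022) brought this model to strategyproof scheduling. Balkanski et al. (2023) achieved constant consistency with $O(n)$ robustness, using predictions of all $nm$ processing times. Cole et al. (2025) obtained such guarantees from only $1+n+m$ values: the optimal makespan, one bias per machine, and one machine per job. Their main theorem (their Theorem 1.1) states that, for every $c>1$, some strategyproof mechanism with these predictions is $(1+c)n$-robust and $(2+\frac1{c-1})$-consistent.

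Their biases are optimal dual variables of a purpose-built linear program (LP), and their assignment is a rounding of an optimal primal solution. Does the theorem need this machinery?

### 1.1 Our Results

It does not. We prove the following from first principles.

**Theorem 1.1 (Main Theorem).** *For every $c>0$ there is a deterministic strategyproof mechanism, whose predictions are one bias per machine and one machine per job, that is $(1+c)n$-robust and $(1+\frac1c)$-consistent.*

A mechanism may ignore a predicted makespan, and $1+\frac1c<2+\frac1{c-1}$ for $c>1$. So Theorem 1.1 contains the theorem of Cole et al. over its whole range. As in their work, the correct predictions for an instance are the output of a specified computation on its true processing times (Definition 5.2). Our computation and mechanism differ from theirs, although our mechanism also follows their correct predictions after a rescaling (Remark A.2).

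The proof starts by asking less of the biases. Cole et al. make the predicted machine of each job minimize the biased processing time among the machines on which the job is small. This is an equilibrium condition, and they obtain it from LP duality. We exempt the predicted machine from its own bias. It then suffices that no job runs more than $w_i$ times faster on machine $i$ than on its predicted machine, where $w_i$ is the bias of $i$.

Every assignment satisfies this weaker condition for some biases: let $w_i$ be the largest speed-up that machine $i$ offers to any job. What remains is to make $\sum_i w_i$ small. We start from an optimal assignment and let each machine take the job it speeds up most, whenever that job fits under a load cap. Lemma 3.1 shows that the sum is small when this process stops.

The error-tolerant theorem of Cole et al. also follows, with the same improvement. Appendix B has the details.

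**Theorem 1.2 (Error-Tolerant Theorem).** *For every $c>0$ and $\eta\ge1$ there is a deterministic strategyproof mechanism, with the same predictions, that is $\eta^2(1+c)n$-robust. Its ratio is at most $\hat\eta^2\gamma(1+\frac1c)$ when the predictions are $\gamma$-correct for processing times within a factor $\hat\eta\le\eta$ of the true ones.*

**Comparing the Proofs.** The only earlier proof of the theorem that we know is the original one. The table shows what replaces each of its parts.

| Step | Cole et al. (2025) | This paper |
|---|---|---|
| Biases | a new LP, its dual, and strong duality | largest speed-ups (Lemma 3.1) |
| Makespan of the predicted assignment | a bound for fractional optima and the Lenstra–Shmoys–Tardos rounding theorem | the load cap |
| Robustness | three cases, then a sum | one inequality, then the same sum |
| Consistency | complementary slackness and the support of the rounding | the definition of the biases |
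| Strategyproofness | a case analysis and the monotonicity characterization of Saks and Yu (2005) | explicit threshold payments |

Our proofs of Theorems 1.1 and 1.2 invoke no outside result. The LP approach has the side benefit that predictions can be computed efficiently from a matrix of processing times. Appendix A recovers this benefit, with consistency $2+\frac1c$, by starting the local search from the output of a standard approximation algorithm.

### 1.2 Other Related Work

The idea of moving jobs out of a reference assignment in order of speed-up, subject to a load budget, comes from the ScaledGreedy mechanism of Balkanski et al. (2023). The EdgeSkip mechanism of Chan et al. (2026) refines it by skipping moves that would exceed the budget. These two constructions are the closest to our local search. Both measure speed-ups against the fixed reference assignment, move each job at most once, and use a weight for every machine–job pair. We measure speed-ups against the current assignment and let jobs move repeatedly. A machine whose best job does not fit simply waits.

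With a predicted matrix and an optimal reference assignment, EdgeSkip is $(1+\frac1c)$-consistent and $\max\{n,(1+c)(n-1)\}$-robust. Its analysis reduces to partial matchings and then charges along a dependency forest. Chan et al. also show that this trade-off is optimal among mechanisms that assign each job by a weighted minimum. Ours is such a mechanism. Its robustness bound is slightly weaker than theirs, by a factor of at most $n/(n-1)$, but it needs only $n+m$ predictions.

Several other ingredients are borrowed. Christodoulou et al. (2024) give the predicted machine multiplier 1 and all other machines one common multiplier; our mechanism lets the latter depend on the machine. Predicting machine biases of bounded sum, and the summation in Theorem 5.1, are due to Cole et al. (2025). Threshold payments are standard (Nisan and Ronen, 2001), and the factor-$\eta^2$ advantage used in Appendix B is from Balkanski et al. (2023). Our contribution is Lemma 3.1 and the observation that it suffices.

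## 2 Definitions

Let $J$ be a set of $m$ jobs and $M$ a set of $n\ge2$ machines (one machine leaves nothing to decide). Job $j$ takes time $p_{ij}\ge0$ on machine $i$. An *assignment* is a map $\varphi:J\to M$. Its loads, its makespan, and the optimal makespan are

$$L_i(\varphi):=\sum_{j:\varphi(j)=i}p_{ij},\qquad \mathrm{MS}(\mathbf p,\varphi):=\max_i L_i(\varphi),\qquad \mathrm{OPT}(\mathbf p):=\min_\varphi \mathrm{MS}(\mathbf p,\varphi).$$

Fix $c>0$. A vector of biases $w\in\mathbb R^M$ is *admissible* if every $w_i\ge1$ and $\sum_i w_i\le(1+c)n$. It *supports* $\varphi$ if

$$p_{\varphi(j),j}\le w_i\,p_{ij}\qquad\text{for all } i\in M,\ j\in J. \tag{1}$$

### 2.1 Strategyproofness

Each machine reports a processing time for each job. From the reports and the predictions, a mechanism determines an assignment and a payment to each machine. A machine's *utility* is its payment minus its true load.

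**Definition 2.1 (Strategyproofness).** A mechanism is *strategyproof* if, for all predictions and all reports of the other machines, each machine maximizes its utility by reporting its true processing times.

## 3 A Local Search for the Biases

We now construct admissible biases that support an assignment of small makespan. This construction only defines the values to be predicted. The mechanism never runs it on the reports.

We may assume in this section that all $p_{ij}>0$. A job with time zero on some machine is placed there and set aside, since it adds no load and satisfies (1) for any positive biases. If no job remains, take every $w_i=1$.

> **Procedure 1: Local Search**
>
> **Input:** processing times $\mathbf p$, an assignment $\sigma$, and a cap $K\ge \mathrm{MS}(\mathbf p,\sigma)$.
>
> Start with $\varphi=\sigma$. At every moment, the current $\varphi$ defines
> $$w_i:=\max\Big\{1,\ \max_{j\in J}\frac{p_{\varphi(j),j}}{p_{ij}}\Big\}.$$
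> Machine $i$ *wants* job $j$ if $p_{\varphi(j),j}/p_{ij}=w_i>1$.
>
> **While** some machine $i$ wants a job $j$ with $L_i(\varphi)+p_{ij}\le K$, move $j$ to $i$.
>
> **Return** $(w,\varphi)$.

### 3.1 Properties of the Local Search

**Lemma 3.1 (Biases are Bounded).** *Procedure 1 stops after at most $m(n-1)$ moves. In its output, $w$ supports $\varphi$, the makespan of $\varphi$ is at most $K$, and*

$$\sum_i w_i\,\big(K-L_i(\sigma)\big)\le nK. \tag{2}$$

*Proof.* A move sends a job to a strictly faster machine. Hence each job moves at most $n-1$ times, and no $w_i$ ever increases. The loads never exceed $K$, and (1) holds by the definition of $w$. To prove (2), we establish two inequalities for the final $w$ and $\varphi$.

First, every job $j$ satisfies

$$w_{\varphi(j)}\,p_{\varphi(j),j}\le w_{\sigma(j)}\,p_{\sigma(j),j}. \tag{3}$$

This is an equality if $j$ never moved. Otherwise, let its last move be from $k$ to $i=\varphi(j)$. Just before that move we had $w_ip_{ij}=p_{kj}\le p_{\sigma(j),j}$. Since then $w_i$ has not increased, and $w_{\sigma(j)}\ge1$, so (3) holds.

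Second, every machine $i$ satisfies

$$w_i\,\big(K-L_i(\varphi)\big)\le K. \tag{4}$$

This is clear if $w_i=1$. Otherwise $i$ wants some job $j$. The procedure has stopped, so $K-L_i(\varphi)<p_{ij}$. The left side of (4) is therefore less than $w_ip_{ij}=p_{\varphi(j),j}$, which is at most $K$ because all loads are.

Summing (3) over the jobs gives $\sum_i w_iL_i(\varphi)\le\sum_i w_iL_i(\sigma)$. Together with (4), this yields

$$\sum_i w_i\big(K-L_i(\sigma)\big)\le\sum_i w_i\big(K-L_i(\varphi)\big)\le nK.\qquad\square$$

**Corollary 3.2.** *If $\mathrm{MS}(\mathbf p,\sigma)\le T$ and $K=(1+\frac1c)T$, then the returned biases are admissible.*

*Proof.* Each $w_i\ge1$ by definition. Each $K-L_i(\sigma)$ is at least $T/c$, so (2) gives $\sum_i w_i\le cnK/T=(1+c)n$. $\square$

## 4 The Mechanism and the Predictions

The predictions are a bias $\hat w_i$ for each machine and a machine $\hat\varphi(j)$ for each job. They are meant to be the output of Procedure 1 when it starts from an optimal assignment with cap $(1+\frac1c)\mathrm{OPT}(\mathbf p)$.

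### 4.1 The Mechanism

The mechanism holds a weighted second-price auction for each job.

> **Mechanism 1: Biased Auction**
>
> **Input:** reports $p_{ij}$ and predictions $(\hat w,\hat\varphi)$.
>
> 1. If $\hat w$ is not admissible, replace it by $(1,\dots,1)$.
> 2. Set $r_{ij}:=1$ if $i=\hat\varphi(j)$, and $r_{ij}:=\hat w_i$ otherwise.
> 3. Give each job $j$ to a machine $\varphi(j)$ minimizing $r_{ij}p_{ij}$. Among tied machines, prefer $\hat\varphi(j)$ and then the smallest index.
> 4. For each job $j$ that machine $i$ receives, pay it $\tau_{ij}:=\min_{k\ne i}r_{kj}p_{kj}/r_{ij}$.

## 5 The Analysis

We verify robustness, consistency and strategyproofness in turn. Throughout, $\varphi$ is the output of Mechanism 1.

### 5.1 Robustness

**Theorem 5.1.** *For all predictions, $\mathrm{MS}(\mathbf p,\varphi)\le(1+c)n\cdot \mathrm{OPT}(\mathbf p)$.*

*Proof.* After Step 1 the vector $\hat w$ is admissible, so $1\le r_{ij}\le\hat w_i$. For all $i$ and $j$, Step 3 then gives

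$$p_{\varphi(j),j}\le r_{\varphi(j),j}\,p_{\varphi(j),j}\le r_{ij}\,p_{ij}\le\hat w_i\,p_{ij}.$$

Let $\varphi^*$ be an optimal assignment. Taking $i=\varphi^*(j)$ and summing over the jobs,

$$\mathrm{MS}(\mathbf p,\varphi)\le\sum_j p_{\varphi(j),j}\le\sum_i\hat w_i\,L_i(\varphi^*)\le(1+c)n\cdot \mathrm{OPT}(\mathbf p).\qquad\square$$

### 5.2 Consistency

Like Cole et al., we allow the predictions to be based on an overestimate of the optimum.

**Definition 5.2 ($\gamma$-Correct Predictions).** Let $\gamma\ge1$. The pair $(\hat w,\hat\varphi)$ is *$\gamma$-correct* for $\mathbf p$ if it is a possible output of Procedure 1 on input $(\mathbf p,\sigma,(1+\frac1c)T)$, for some $\sigma$ and $T$ with $\mathrm{MS}(\mathbf p,\sigma)\le T\le\gamma\,\mathrm{OPT}(\mathbf p)$. *Correct* means 1-correct.

Such predictions exist for every instance and every $T\in[\mathrm{OPT}(\mathbf p),\gamma\,\mathrm{OPT}(\mathbf p)]$, since $\sigma$ can be an optimal assignment.

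**Lemma 5.3 (Consistency).** *If $\hat w$ is admissible and supports $\hat\varphi$, then $\varphi=\hat\varphi$. In particular, $\gamma$-correct predictions give*

$$\mathrm{MS}(\mathbf p,\varphi)\le\gamma\big(1+\tfrac1c\big)\mathrm{OPT}(\mathbf p).$$

*Proof.* Step 1 leaves $\hat w$ unchanged. In Step 3, machine $\hat\varphi(j)$ scores $p_{\hat\varphi(j),j}$, and any other machine $i$ scores $\hat w_ip_{ij}$. By (1) and the tie-breaking rule, $\hat\varphi(j)$ wins. For $\gamma$-correct predictions, Lemma 3.1 and Corollary 3.2 supply both hypotheses, together with the bound $\mathrm{MS}(\mathbf p,\hat\varphi)\le(1+\frac1c)T$. $\square$

### 5.3 Strategyproofness

**Theorem 5.4 (Strategyproofness).** *Mechanism 1 is strategyproof.*

*Proof.* Fix a machine $i$ with true times $p_{ij}$, and fix the predictions and the other reports. The prices $\tau_{ij}$ do not depend on the report of $i$, so no report earns it more than $\sum_j\max\{0,\tau_{ij}-p_{ij}\}$. A truthful report wins every job with $p_{ij}<\tau_{ij}$ and no job with $p_{ij}>\tau_{ij}$, so it earns exactly this amount. $\square$

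Theorem 5.1, Lemma 5.3 and Theorem 5.4 together prove Theorem 1.1.

## 6 Closing Remarks

Once the predicted machine is exempt from its bias, suitable biases can be read off an assignment, and local moves make their sum small. Since nothing is rounded, the consistency can be brought arbitrarily close to 1 while the robustness stays linear in $n$.

We leave two questions. Can $n+m$ predictions attain the exact bound $\max\{n,(1+c)(n-1)\}$ of Chan et al. (2026)? And can a local search help with the question of Cole et al. (2025) of whether $O(n)$ predictions suffice?

## A Computing the Predictions

Nothing in this appendix is used for Theorems 1.1 and 1.2. Mechanism 1 and Procedure 1 run in polynomial time, but an optimal starting assignment is NP-hard to find. We show that an efficient start still meets the bounds of Cole et al.

We use the following theorem of Shmoys and Tardos (1993). Suppose that each machine–job pair has a processing time and a cost, and that numbers $C$ and $T$ are given. A polynomial-time algorithm either correctly reports that no assignment has total cost at most $C$ and makespan at most $T$, or returns one with total cost at most $C$ and makespan at most $2T$.

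**Proposition A.1.** *Given rational $\mathbf p$ and $c>0$, one can compute in polynomial time predictions under which Mechanism 1, on reports $\mathbf p$, has makespan at most $(2+\frac1c)\mathrm{OPT}(\mathbf p)$.*

*Proof.* Set aside jobs with a zero time as in Section 3, assume that some job remains, and scale the times to positive integers. Run the Shmoys–Tardos algorithm with costs $p_{ij}$ and $C=nT$. It fails for $T=0$ and succeeds for every $T\ge \mathrm{OPT}(\mathbf p)$. Bisection on $[0,\sum_{i,j}p_{ij}]$ finds an integer $T$ such that it succeeds at $T$ and fails at $T-1$. Then $T\le \mathrm{OPT}(\mathbf p)$, and the returned assignment $\sigma$ satisfies $\mathrm{MS}(\mathbf p,\sigma)\le2T$ and $\sum_iL_i(\sigma)\le nT$.

Run Procedure 1 from $\sigma$ with $K=(2+\frac1c)T$. We have $K-L_i(\sigma)\ge T/c$ for each $i$, and $\sum_i(K-L_i(\sigma))\ge nK-nT$. So (2) gives

$$\frac Tc\sum_i(w_i-1)\le\sum_i(w_i-1)\big(K-L_i(\sigma)\big)\le nK-(nK-nT)=nT.$$

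Hence $w$ is admissible. By Lemma 3.1 it supports the returned assignment, whose makespan is at most $K$. Lemma 5.3 finishes the proof. $\square$

**Remark A.2 (The LP Predictions).** Let $(\hat T,\hat\beta,\hat\varphi)$ be $\gamma$-correct in the sense of Cole et al. Then $\hat\beta_i\ge\frac1{cn}$ and $\sum_i\hat\beta_i\le1$. Moreover, by the proof of their Lemma 5.3, $\hat\varphi(j)$ minimizes $\hat\beta_ip_{ij}$ among the machines with $p_{ij}\le\hat T$.

The vector $\hat w:=cn\hat\beta$ is thus admissible, and it supports $\hat\varphi$. Indeed, if $p_{ij}\le\hat T$, then $p_{\hat\varphi(j),j}\le\hat w_{\hat\varphi(j)}p_{\hat\varphi(j),j}\le\hat w_ip_{ij}$. Otherwise $p_{\hat\varphi(j),j}\le\hat T<p_{ij}\le\hat w_ip_{ij}$. So Mechanism 1 returns $\hat\varphi$, as their mechanism does.

## B An Error-Tolerant Mechanism

Fix $\eta\ge1$. Mechanism 2 is Mechanism 1 with one change: after Step 1, every $\hat w_i$ is multiplied by $\eta^2$. Two matrices $\mathbf p$ and $\mathbf q$ are *within a factor* $\hat\eta\ge1$ if $q_{ij}/\hat\eta\le p_{ij}\le\hat\eta\,q_{ij}$ for all $i$ and $j$.

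*Proof of Theorem 1.2.*

**Robustness.** The scaled biases are at least 1 and sum to at most $\eta^2(1+c)n$. The proof of Theorem 5.1 gives this ratio.

**Consistency.** Let $(\hat w,\hat\varphi)$ be $\gamma$-correct for a matrix $\mathbf q$ within a factor $\hat\eta\le\eta$ of $\mathbf p$. Then $\hat w$ is admissible and supports $\hat\varphi$ under $\mathbf q$. Hence, for all $i$ and $j$,

$$p_{\hat\varphi(j),j}\le\hat\eta\,q_{\hat\varphi(j),j}\le\hat\eta\,\hat w_i\,q_{ij}\le\eta^2\hat w_i\,p_{ij}.$$

So Mechanism 2 returns $\hat\varphi$, and

$$\mathrm{MS}(\mathbf p,\hat\varphi)\le\hat\eta\,\mathrm{MS}(\mathbf q,\hat\varphi)\le\hat\eta\,\gamma\big(1+\tfrac1c\big)\mathrm{OPT}(\mathbf q)\le\hat\eta^2\gamma\big(1+\tfrac1c\big)\mathrm{OPT}(\mathbf p).$$

**Strategyproofness.** The multipliers $r_{ij}$ are still positive and independent of the reports, so the proof of Theorem 5.4 applies unchanged. $\square$
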